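\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Hard-Edge Universality of the Leading Generalized Eigenvalue for the Detection of Signals in Colored Thin-Shell Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the detection of a signal in colored non-Gaussian noise of unknown covariance by the leading eigenvalue of the $F$-matrix. The number of noise-only samples ($p$) exceeds the system dimension ($m$) by a fixed non-negative integer, so the noise sample covariance matrix is nearly singular. We prove that, as $m\to\infty$, the Gaussian c.d.f. of this statistic remains valid for i.i.d. proper complex noise snapshots whose whitened marginals satisfy a moment, a thin-shell and a lower-tail condition. The error vanishes uniformly in the number of signal bearing samples, the noise covariance, and all signals of bounded rank. The coordinates of a snapshot need not be independent. The conditions hold for log-concave noise and for linear mixtures of independent sources with bounded moments of order $2+\varepsilon$. Under the null hypothesis, i.i.d. sources of finite variance suffice. For such noise, the limiting receiver operating characteristic (ROC) found earlier in the Gaussian case is therefore unchanged. The proof also gives the hard-edge law of the smallest singular values of real or proper complex $m\times p$ matrices with i.i.d. isotropic log-concave columns, or with i.i.d. centered entries of finite variance.
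\end{abstract}

\begin{IEEEkeywords}
Colored noise, detection, $F$-matrix, hard edge, log-concave distribution, non-Gaussian noise, receiver operating characteristic (ROC), smallest singular value, universality
\end{IEEEkeywords}

\section{Introduction}

An array of $m$ sensors that does not know its noise covariance can estimate it from $p$ noise-only snapshots and use the estimate to whiten $n$ snapshots that may contain a signal. The whitened sample covariance matrix is the $F$-matrix. Its leading eigenvalue, Roy's largest root, is a standard detection statistic \cite{NS,JN}.

For complex Gaussian noise, the cumulative distribution function (c.d.f.) of this statistic is known exactly. It was derived in \cite{Chamain} for $n\ge m$, in \cite{Source} for the sample deficient case $n<m$, and in \cite{Noncentral} for a deterministic signal. These works single out the configuration $p=m$, in which the noise estimate is barely invertible. For fixed $n$ and a signal-to-noise ratio (SNR) $\gamma$ with $\gamma/m\to c$, Dharmawansa, Atapattu, Evans and Sithamparanathan \cite{Source} found that the receiver operating characteristic (ROC) tends to
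\begin{equation}\label{eq:source}
P_D=1-\frac{1-P_F}{\left[1-\frac cn\ln(1-P_F)\right]^n},
\end{equation}
where $P_D$ and $P_F$ are the detection and false alarm probabilities. All these formulas come from the Wishart density. A receiver that does not know the covariance of its noise seldom knows that the noise is Gaussian, so it matters whether the threshold and the ROC depend on that assumption.

Non-Gaussian limit theorems for the largest root are available when the whitened data have independent entries and either $p/m$ stays away from one \cite{HPZ,WY} or the noise estimate is regularized \cite{Li}. When $p-m$ is bounded, the root is instead driven by the few smallest singular values of the noise-only data, the \emph{hard edge}, and by the position of the channel relative to their singular vectors. The Gaussian hard edge is described in \cite{Edelman,Forrester,RR}. Tao and Vu \cite{TV} proved that its law is universal for independent entries with sufficiently many moments, and Che and Lopatto \cite{CL} treated sparse matrices. Bounds on the smallest singular value are known for entries of finite variance \cite{RT} and for log-concave columns \cite{AGLPT}. To our knowledge, the limit law has not been established in either of these two cases. For columns with dependent coordinates, concentration of quadratic forms is known to give the global Marchenko--Pastur law \cite{BZ,PP}.

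In this paper, \textbf{we prove that, for fixed $p-m\ge0$, the hard edge and the c.d.f. of the leading generalized eigenvalue are asymptotically the same as for Gaussian noise, under conditions on the marginals of a single snapshot.} The snapshots are i.i.d., but their coordinates may be dependent or discrete. The conditions, stated in Definition \ref{def:reg}, come in a basic form (\emph{regular} noise) and a form with power rates (\emph{strongly regular} noise). There are three results, all for $m\to\infty$ with $p-m$ fixed.
\begin{itemize}
\item For real or complex regular noise, the smallest eigenvalues of the whitened noise sample covariance matrix obey the Gaussian hard-edge law (Theorem \ref{thm:edge}). This covers log-concave columns, and it reduces the moment assumption in the limit theorem of \cite{TV} to finite variance.
\item For strongly regular noise, the Wishart law of Capon and Goodman \cite{CG} holds in the limit for any fixed number of deterministic directions (Theorem \ref{thm:wishart}).
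\item For complex strongly regular noise, the Gaussian c.d.f. of the largest root is correct up to an error that vanishes uniformly in $n$, the covariance, and all signals of bounded rank (Theorem \ref{thm:cdf}). In particular, \eqref{eq:source} holds for such noise. Under the null hypothesis, regularity suffices.
\end{itemize}

The sample deficient $F$-matrix of \cite{Source} is also our main tool. For fixed $n$, its null eigenvalues are determined by $n$ rows of a basis of the null space of the pooled data matrix. The rows of this basis are exchangeable, so it is enough to find their empirical distribution. An estimate with a multiplicative error as large as $e^{o(m)}$ does that, and the hard edge is then recovered by letting $n$ grow.

Several ideas in the proof have precedents. Recovering small singular values from a random sample of the inverse is due to Tao and Vu \cite{TV}. Gaussian behavior of null vectors was proved for independent subgaussian entries by Nguyen and Vu \cite{NV}. Backhausz and Szegedy \cite{BS} used a counting argument to show that almost eigenvectors of random regular graphs are Gaussian. Our use of Hermite expansions is close to that of Bonis \cite{Bonis}. The main new ingredient is a density bound for sums of random vectors that is sharp on the exponential scale (Lemma \ref{lem:density}).

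Section II formulates the problem and the noise model. Section III gives the distributional results, Section IV applies them to the ROC, and Section V concludes. The longer proofs are in the appendices.

\emph{Notation}: The field $\F$ is $\R$ ($\beta=1$) or $\C$ ($\beta=2$), and $d=\beta m$. We write $(\cdot)^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\preceq$ for the semidefinite order. Projections are orthogonal. A standard Gaussian array over $\F$ has i.i.d. entries with density proportional to $e^{-\beta|x|^2/2}$, and $g$ denotes a standard Gaussian vector independent of everything else. The law of $GG^\dagger$, for a $j\times k$ standard Gaussian $G$, is $\mathcal W_j(k)$. The symbols $O_P$ and $o_P$ denote orders in probability. Constants $c,C>0$ may change from line to line.

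\section{Problem Formulation}

We observe $n$ possibly signal bearing snapshots and $p$ noise-only snapshots,
\[
x_j=\sqrt\rho\,hs_j+\Sigma^{1/2}z_j\quad(j\le n),\qquad y_\ell=\Sigma^{1/2}z_{n+\ell}\quad(\ell\le p).
\]
The channel $h$ and the covariance $\Sigma\succ0$ are unknown. The $z_j$ are i.i.d. copies of a whitened noise vector $z\in\F^m$ and are independent of $h$ and $s=(s_1,\dots,s_n)^T$. We test $\mathcal H_0:\rho=0$ against $\mathcal H_1:\rho>0$, and the SNR is $\gamma=\rho h^\dagger\Sigma^{-1}h$. Throughout,
\[
\alpha=p-m\ge0\ \text{ is fixed and }\ m\to\infty .
\]

Put $X=[z_1,\dots,z_n]$, $Y=[z_{n+1},\dots,z_{n+p}]$ and $M=\sqrt\rho\,\Sigma^{-1/2}hs^T$. Generalized eigenvalues are unchanged by whitening with $\Sigma$. Hence the leading generalized eigenvalue of the two sample covariance matrices is $p/n$ times
\begin{equation}\label{eq:lmax}
\lambda_{\max}=\text{the largest eigenvalue of }(YY^\dagger)^{-1}(X+M)(X+M)^\dagger .
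\end{equation}
We set $\lambda_{\max}=\infty$ if $YY^\dagger$ is singular. The detector declares a signal when $\lambda_{\max}$ exceeds a threshold. To allow several sources, we let $M$ be any $m\times n$ matrix of rank at most a fixed number $r$.

The noise model is expressed through the real form $\zeta\in\R^d$ of $z$. This is $\zeta=z$ if $\F=\R$, and $\zeta=\sqrt2(\Re z,\Im z)$ if $\F=\C$. We always assume $\E\zeta=0$ and $\E\zeta\zeta^T=I_d$. In the complex case this means that $z$ is centered, white and proper.

\begin{defn}\label{def:reg}
Let $\theta$ range over unit vectors of $\R^d$ and $P$ over projections of $\R^d$, with $q$ the rank of $P$. The noise, viewed as a sequence indexed by $m$, is \emph{regular} if the following hold with constants independent of $m$.
\begin{itemize}
\item[(R1)] The variables $(\theta^T\zeta)^2$, over all $m$ and $\theta$, are uniformly integrable.
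\item[(R2)] (Thin shell.) $\sup_P\E\big|\|P\zeta\|^2-q\big|=o(m)$.
\item[(R3)] (Lower tail.) For some $c>0$ and every $D>0$, $\Pr(\|P\zeta\|^2\le cq)\le C_Dq^{-D}$.
\end{itemize}
It is \emph{strongly regular} if in addition, for some $\varepsilon\in(0,1)$,
\begin{itemize}
\item[(R4)] $\E|\theta^T\zeta|^{2+\varepsilon}\le C$ and $\E\big|\|P\zeta\|^2-q\big|\le Cq^{1-\varepsilon}$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:examples}
(a) Suppose that $\Sigma^{1/2}z=L\xi$, where $L$ is a deterministic matrix of rank $m$ with any number of columns. Suppose that the sources $\xi_j$ are independent, centered, of unit variance, and proper if $\F=\C$. The noise is regular if the $|\xi_j|^2$ are uniformly integrable, for instance if all sources have one fixed law. It is strongly regular if $\sup\E|\xi_j|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.

(b) The noise is strongly regular if $\zeta$ is log-concave, or if it satisfies a Poincar\'e inequality with a constant independent of $m$.
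\end{lem}
\begin{IEEEproof}See Appendix \ref{app:examples}.\end{IEEEproof}

\section{C.D.F. of the Maximum Eigenvalue}

\subsection{Preliminaries}

We use two known results. The first is a consequence of Young's convolution inequality with sharp constants.

\begin{thm}[\cite{BC}]\label{thm:BC}
If $f_1,\dots,f_L$ are bounded probability densities on $\R^d$, then
\[
\|f_1*\cdots*f_L\|_\infty^{-2/d}\ge\frac1e\sum_{l=1}^L\|f_l\|_\infty^{-2/d}.
\]
\end{thm}

\begin{thm}[\cite{Edelman,Forrester,RR,CD}]\label{thm:gauss}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of a $\mathcal W_j(j+k)$ matrix, $j\ge2$. For fixed $k\ge0$ and $\ell$, the vector $j(\lambda_1,\dots,\lambda_\ell)$ converges in law as $j\to\infty$ to a vector with positive finite entries, whose law we call the hard-edge law with parameters $(\beta,k)$. Moreover, $\Pr\big(\lambda_1\le c_0k^2/(j+k)\big)\le2^{-k}$ for an absolute constant $c_0>0$.
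\end{thm}

\subsection{New Universal Laws}

Our first lemma says that a spread sum of about $m$ snapshots is, on the exponential scale, no more concentrated than a Gaussian vector.

\begin{lem}\label{lem:density}
Let the noise be regular, and fix $B\ge1$ and $\sigma_0>0$. Let $\zeta_i$ be independent, each distributed as an orthogonal transform of $\zeta$. Let $t_i>0$ satisfy $\sum_it_i^2=1$ and $B^{-1}\le dt_i^2\le B$. Then, uniformly in these choices and in $\sigma\ge\sigma_0$, the density of $\sum_it_i\zeta_i+\sigma g$ is everywhere at most $(2\pi)^{-d/2}e^{o(d)}$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:density}.\end{IEEEproof}

Every null vector of a data matrix is surrounded by almost-null vectors, whose volume is dictated by the Marchenko--Pastur law. Lemma \ref{lem:density} shows that vectors with a non-Gaussian empirical distribution cannot supply that much volume. This leads to the next lemma.

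\begin{lem}\label{lem:kernel}
Let the noise be regular and have a density. Fix $k\ge1$, put $N=m+k$ and $Z=[z_1,\dots,z_N]$, and let $V$ be an $N\times k$ matrix with $ZV=0$ and $V^\dagger V=NI_k$. Then the empirical distribution of the rows of $V$ converges weakly, in probability, to the standard Gaussian law on $\F^k$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:kernel}.\end{IEEEproof}

\begin{thm}\label{thm:edge}
Let the noise be real or complex and regular. Fix $\alpha\ge0$ and $\ell\ge1$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $YY^\dagger$. Then $m(\lambda_1,\dots,\lambda_\ell)$ converges in law to the hard-edge law with parameters $(\beta,\alpha)$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:edge}.\end{IEEEproof}

For $\alpha=0$ this gives Edelman's laws \cite{Edelman} for all regular noise: $\Pr(m\lambda_1>x)$ tends to $e^{-x}$ over $\C$ and to $e^{-x/2-\sqrt x}$ over $\R$.

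A channel is not exchangeable with the snapshots, so the alternative hypothesis needs one more estimate.

\begin{lem}\label{lem:iso}
Let the noise be strongly regular and have a density, and let $Z=[z_1,\dots,z_{m+k}]$. For every $\epsilon>0$,
\[
\lim_{k\to\infty}\limsup_{m\to\infty}\sup_{\|u\|=1}\Pr\big(|k\,u^\dagger(ZZ^\dagger)^{-1}u-1|>\epsilon\big)=0 .
\]
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:iso}.\end{IEEEproof}

\begin{thm}\label{thm:wishart}
Fix $\alpha\ge0$, $n\ge1$ and $r\ge0$. Let the noise be real or complex and strongly regular, or merely regular if $r=0$. Let $U$ be any deterministic $m\times r$ matrix with orthonormal columns, and put $R=[m^{-1/2}X,\;U]$. Then
\[
W_m=\big(R^\dagger(YY^\dagger)^{-1}R\big)^{-1}
\]
exists with probability tending to one and converges in law to $\mathcal W_{n+r}(n+r+\alpha)$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:wishart}.\end{IEEEproof}

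Let $F(x;M)=\Pr(\lambda_{\max}\le x)$, and let $F_G(x;M)$ be the same probability for Gaussian noise with the same $m,n,p$. The following is our main detection result. It places no restriction on the growth of $n$ or on the strength and direction of the signal.

\begin{thm}\label{thm:cdf}
Fix $\alpha\ge0$ and $r\ge0$. Let the noise be complex and strongly regular, or merely regular if $r=0$. Then
\[
\lim_{m\to\infty}\ \sup_{n\ge1}\ \sup_{\operatorname{rank}M\le r}\ \sup_{x>0}\ |F(x;M)-F_G(x;M)|=0 .
\]
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:cdf}.\end{IEEEproof}

By conditioning, the theorem also holds for random channels and waveforms that are independent of the noise. Thus, for fixed $\alpha$, the exact Gaussian expressions of \cite{Chamain,Source,Noncentral} are asymptotically valid for all strongly regular complex noise.

\begin{rk}
Neither (R2) nor (R3) can simply be omitted. Take $n=1$, $\alpha=0$ and $M=0$. First let $z=\sqrt t\,g$, where $t$ is non-constant, has mean one, and is bounded away from zero and infinity. Then (R1) and (R3) hold. However, $\lambda_{\max}=t_0\sum_i|a_i|^2/t_i$, where $a$ is the spherically symmetric vector $Y^{-1}X$ of the Gaussian model. So the Gaussian limit is multiplied by the independent factor $t_0\E[1/t]$. Next let $z$ vanish with probability $1/m$ and be Gaussian otherwise. Then (R1) and (R2) hold, but $Y$ is singular with probability tending to $1-e^{-1}$.
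\end{rk}

\section{ROC of the Largest Generalized Eigenvalue}

In this section $\F=\C$. Fix a nominal false alarm rate $P_F\in(0,1)$, and choose the threshold $x_{\rm th}$ from the Gaussian equation $F_G(x_{\rm th};0)=1-P_F$. Theorem \ref{thm:cdf} gives the following at once.

\begin{cor}\label{cor:roc}
Fix $\alpha\ge0$ and $r$. For regular noise, the actual false alarm probability tends to $P_F$. For strongly regular noise, the detection probability differs from its Gaussian value by $o(1)$. Both statements are uniform in $n$, in $\Sigma$, and in all signals of rank at most $r$ that are independent of the noise.
\end{cor}

For $\alpha=0$ the profile depends on the signal only through its whitened energy.

\begin{cor}\label{cor:zero}
Let $p=m$, let the noise be strongly regular, and let $M$ have rank at most a fixed $r$ and be independent of the noise. Then, uniformly in $n$ and in the law of $M$,
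\begin{equation}\label{eq:roc}
P_D=1-\E\Big[(1-P_F)^{1+\|M\|_F^2/(mn)}\Big]+o(1).
\end{equation}
\end{cor}
\begin{IEEEproof}
The complex $\mathcal W_m(m)$ density is proportional to $e^{-\tr W}$. A shift of variables gives $\Pr(W\succeq S)=e^{-\tr S}$ for $S\succeq0$. Hence, for every $n$,
\[
F_G(x;M)=\E e^{-\|X+M\|_F^2/x}=\Big(\frac x{1+x}\Big)^{mn}e^{-\|M\|_F^2/(1+x)}.
\]
It follows that
\[
\frac1{1+x_{\rm th}}=1-(1-P_F)^{1/(mn)}=-\frac{\ln(1-P_F)}{mn}\big(1+O(1/m)\big).
\]
Now use $\sup_{y\ge0}|e^{-(1+\delta)y}-e^{-y}|=O(|\delta|)$ and Corollary \ref{cor:roc}.
\end{IEEEproof}

For one source and a fixed channel, $\|M\|_F^2=\gamma\|s\|^2$. If $s$ is standard Gaussian, then \eqref{eq:roc} becomes
\[
P_D=1-\frac{1-P_F}{\left[1-\frac{\gamma}{mn}\ln(1-P_F)\right]^n}+o(1).
\]
So \eqref{eq:source} holds for all strongly regular noise, uniformly in $n$ and $\gamma$. If instead $|s_j|=1$ for all $j$, then $P_D=1-(1-P_F)^{1+\gamma/m}+o(1)$ for every $n$. This is the curve that appears in \cite{Source} as an upper bound on \eqref{eq:source}. Within the strongly regular class, the limiting ROC therefore depends on the law of the signal energy but not on the law of the noise.

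\section{Conclusion}

We have analyzed the largest root detector in non-Gaussian colored noise when $p-m$ is fixed and $m$ grows. For regular noise, the hard edge and the false alarm rate are asymptotically those of Gaussian noise. For strongly regular complex noise, so is the detection probability, uniformly in the number of signal bearing samples and in signals of bounded rank. These classes allow dependent coordinates and include all proper log-concave noise. The proof passes through the sample deficient $F$-matrix, for which exchangeability turns a coarse volume estimate into an exact limit law.

The argument gives no rate of convergence and does not cover general sequences with $p-m\to\infty$. It also leaves open whether (R4) can be dropped under the alternative.

\appendices

\section{Proof of the regularity of the examples}\label{app:examples}

(a) In real coordinates, $\zeta=O\xi$, where $OO^T=I_d$ and $\xi$ has independent isotropic blocks $\xi_j\in\R^\beta$. Since $O^T\theta$ is a unit vector and $O^TPO$ is a projection of rank $q$, it suffices to prove the estimates for $\xi$.

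Write $\xi=\xi'+\xi''$, where $\xi'$ is obtained by truncating each block at norm $T\ge1$ and recentering. The covariance of $\xi''$ is at most $\delta_TI$, where $\delta_T=\sup_j\E[\|\xi_j\|^2;\|\xi_j\|>T]\to0$. Expanding the moments gives $\E(\theta^T\xi')^4\le CT^4$ and $\operatorname{Var}\|P\xi'\|^2\le CT^4q$. This proves (R1) and
\[
\E\big|\|P\xi\|^2-q\big|\le C\big(\delta_T^{1/2}q+T^2q^{1/2}\big),
\]
which gives (R2). With bounded moments of order $2+\varepsilon$ we have $\delta_T\le CT^{-\varepsilon}$. Then (R4), with a smaller $\varepsilon$, follows from Rosenthal's inequality and the choice $T=q^{1/8}$.

For (R3), let $w$ be the difference of two independent copies of $\xi$, so that
\[
\Pr(\|P\xi\|\le\sqrt q/4)^2\le\Pr(\|Pw\|\le\sqrt q/2).
\]
Call a block $w_j$ small if $\|w_j\|\le T$, with $T$ so large that $\E[w_jw_j^T;\|w_j\|\le T]\succeq I_\beta$. Pad each block with zeros. The sum of $\|Pw_j\|^2$ over the small blocks has independent terms in $[0,T^2]$ and mean at least $q$. It is therefore at least $q/2$, except with probability $e^{-cq}$.

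Now multiply the small blocks by independent signs, which preserves the law of $w$. As a function of the signs, $\|Pw\|$ is convex and $T$-Lipschitz, and its second moment is at least that sum. Talagrand's convex concentration inequality \cite{Ledoux} gives $\Pr(\|Pw\|\le\sqrt q/2)\le Ce^{-cq}$.

(b) Marginals of a log-concave $\zeta$ are isotropic and log-concave. By \cite{GM},
\[
\Pr\big(\big|\|P\zeta\|-\sqrt q\big|\ge t\sqrt q\big)\le Ce^{-c\sqrt q\min(t,t^3)},\qquad t\ge0.
\]
Under a Poincar\'e inequality, Lipschitz functions have bounded variance and exponential tails \cite{Ledoux}, so the same probability is at most $Ce^{-ct\sqrt q}$. Either bound implies (R1)--(R4), with $q=1$ giving the moment conditions.

\section{Proof of the density bound}\label{app:density}

Adding Gaussian noise cannot increase a maximal density. It therefore suffices to treat the noise level $\sqrt2\sigma$ for a fixed $\sigma\in(0,1)$.

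\emph{Step 1: One summand.} Let $\phi:\R^d\to\R$ be $1$-Lipschitz, and put $\Phi(x,s)=\E\phi(x+\sqrt s\,g)$. Let $s\in[\sigma^2,2]$, and let $dt^2$ stay in a compact subset of $(0,\infty)$. We claim that, uniformly in $\phi$, $x$, $s$ and $t$,
\begin{equation}\label{eq:step}
\Phi(x+t\zeta,s)-\Phi(x,s+t^2)=t\langle\nabla\Phi(x,s),\zeta\rangle+o_P(d^{-1/2}).
\end{equation}
The Hermite expansion of $\phi(x+\sqrt s\,g)$ and the Gaussian Poincar\'e inequality give symmetric tensors $a_j$ with
\[
\Phi(x+y,s)=\sum_{j\ge0}\frac{\langle a_j,y^{\otimes j}\rangle}{\sqrt{j!\,s^j}},\qquad\sum_{j\ge1}\|a_j\|_F^2\le s .
\]
In particular, $\|\nabla^j\Phi\|_F\le C_j$ for $j\ge1$.

Let $\mathcal R$ be the sum of the terms with $j\ge3$ at $y=t\zeta$, and put $\omega=\operatorname{sign}(\mathcal R)1\{\|\zeta\|^2\le2d\}$. With $(\zeta',\omega')$ an independent copy of $(\zeta,\omega)$, the Cauchy--Schwarz inequality gives
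\begin{align*}
(\E\,\omega\mathcal R)^2&\le s\sum_{j\ge3}\frac{\E[\omega\omega'(t^2\langle\zeta,\zeta'\rangle/s)^j]}{j!}
\le C\,\E\Big[|\omega\omega'|\,\frac{|\langle\zeta,\zeta'\rangle|^3}{d^3}\Big]\\
&\le\frac Cd\sup_\theta\E\big[(\theta^T\zeta)^2\min(1,d^{-1/2}|\theta^T\zeta|)\big].
\end{align*}
This is $o(1/d)$ by (R1). Since $\Pr(\|\zeta\|^2>2d)\to0$ by (R2), we get $\mathcal R=o_P(d^{-1/2})$.

The quadratic term is $t^2\zeta^TH\zeta/2$, where $H=\nabla^2\Phi(x,s)$. The part of $H$ with eigenvalues of modulus above $Kd^{-1/2}$ has trace norm at most $C\sqrt d/K$. The rest is $Kd^{-1/2}$ times a difference of two convex combinations of projections. By (R2),
\[
\E|\zeta^TH\zeta-\tr H|\le C\sqrt d/K+Ko(\sqrt d)
\]
for every $K$, so the left side is $o(\sqrt d)$. Finally, the heat equation and the bound $|\Delta^2\Phi|\le d\|\nabla^4\Phi\|_F$ give $\Phi(x,s+t^2)=\Phi(x,s)+t^2\tr H/2+O(1/d)$. This proves \eqref{eq:step}.

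As $\|\nabla\Phi\|\le1$, it follows that for each fixed $T$ and all large $d$,
\begin{equation}\label{eq:accept}
\Pr\big(|\Phi(x+t\zeta,s)-\Phi(x,s+t^2)|>Tt\big)\le5/T^2 .
\end{equation}

\emph{Step 2: A short block.} Fix $\epsilon\in(0,1/2)$ and $\Lambda>0$. We show that there is $\ell_0>0$ with the following property. Suppose that $\ell/d$ stays in a compact subset of $(0,\ell_0]$, that $\sum_{j\le\ell}t_j^2=1$, and that $B^{-2}\le\ell t_j^2\le B^2$. Then, for large $d$, the law of $\sum_{j\le\ell}t_j\zeta_j+\sigma g$ is the sum of
\begin{equation}\label{eq:split}
\text{a measure of density at most }e^{2\epsilon d}(2\pi e)^{-d/2}\ \text{ and a measure of mass at most }e^{-\Lambda\ell}.
\end{equation}

For $J\subset\{1,\dots,\ell\}$, let $S_J=\sum_{j\in J}t_j\zeta_j$, and let $f_J$ be the density of $S_J+\sigma g$. Define the deterministic set
\[
\mathcal A=\bigcup_J\big\{f_J>e^{\epsilon d}(2\pi e)^{-d/2}\big\},
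\]
which contains the origin, and take $\phi=\operatorname{dist}(\cdot,\mathcal A)$.

We first show that a Gaussian vector is far from $\mathcal A$. Put $\sigma_1=e^{\epsilon/4}\sigma$ and $\kappa^2=\epsilon(\sigma_1^2-\sigma^2)/2$. The inequality
\[
\frac{\|y'-x\|^2}{\sigma_1^2}\le\frac{\|y-x\|^2}{\sigma^2}+\frac{\|y-y'\|^2}{\sigma_1^2-\sigma^2}
\]
shows that the density of $S_J+\sigma_1g$ at $y'$ is at least $e^{-\epsilon d/2}f_J(y)$ whenever $\|y-y'\|\le\kappa\sqrt d$. Hence $\{\phi<\kappa\sqrt d\}$ has volume at most $2^\ell e^{-\epsilon d/2}(2\pi e)^{d/2}$. We require $2^{\ell_0}\le e^{\epsilon/4}$. With probability tending to one, $\sqrt{1+\sigma^2}\,g$ lies where its density is at most $(2\pi e)^{-d/2}$. Therefore, for large $d$,
\[
\Phi(0,1+\sigma^2)\ge\kappa\sqrt d/2 .
\]

Now build a random set $J$ by examining $j=1,\dots,\ell$ in turn, starting from $(x,s)=(0,1+\sigma^2)$. Accept $j$ if
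\[
|\Phi(x+t_j\zeta_j,s-t_j^2)-\Phi(x,s)|\le Tt_j,
\]
and in that case move to $(x+t_j\zeta_j,s-t_j^2)$. Otherwise reject $j$ and do not move. Put $\delta=\kappa^2/(64B^2)$. By \eqref{eq:accept}, more than $\delta\ell$ rejections occur with probability at most $2^\ell(5/T^2)^{\delta\ell}$. Choose $T$ so that this is at most $e^{-2\Lambda\ell}$. Then require $T\sqrt{\ell_0}\le\kappa/8$ and $2\Lambda\ell_0\le\kappa^2/32$.

If there are at most $\delta\ell$ rejections, the accepted set $J$ satisfies
\[
\Phi(S_J,\sigma^2)\ge\frac{\kappa\sqrt d}2-T\sum_jt_j-\Big(d\sum_{j\notin J}t_j^2\Big)^{1/2}\ge\frac{\kappa\sqrt d}4,
\]
because $\sum_jt_j\le\sqrt\ell$. Given the $\zeta_j$, Gaussian concentration then bounds the probability of $S_J+\sigma g\in\mathcal A$ by $e^{-\kappa^2d/32}\le e^{-2\Lambda\ell}$.

Thus, except with probability $e^{-\Lambda\ell}$, some $J$ has $S_J+\sigma g\notin\mathcal A$. For each fixed $J$, the law of $S_J+\sigma g$ restricted to this event has density at most $e^{\epsilon d}(2\pi e)^{-d/2}$. Adding the independent summands outside $J$ preserves the bound. Summing over the $2^\ell$ sets $J$ proves \eqref{eq:split}.

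\emph{Step 3: Combining blocks.} Choose $\Lambda$ with $e^{-\Lambda\epsilon/B}\le\sigma$. The full sum has between $d/B$ and $Bd$ terms. Divide them into a fixed number $L$ of nearly equal blocks, each short enough for Step 2. Let $w_l$ be the sum of the $t_i^2$ in block $l$, and let $S_l$ be the block sum divided by $\sqrt{w_l}$. In law,
\[
\sum_it_i\zeta_i+\sqrt2\sigma g=\sum_{l=1}^L\sqrt{w_l}\,(S_l+\sigma g_l)+\sigma g_0,
\]
with independent standard Gaussian $g_l$. Apply \eqref{eq:split} to each block and expand the convolution into $2^L$ terms.

Consider a term in which the blocks that contribute their small-mass part have total weight above $\epsilon$. These blocks contain at least $\epsilon d/B$ summands. Because of $g_0$, the term has density at most $e^{-\Lambda\epsilon d/B}(2\pi\sigma^2)^{-d/2}\le(2\pi)^{-d/2}$.

In every other term, the blocks that contribute their bounded part have total weight at least $1-\epsilon$. Each bounded part is dominated by a probability density with the same bound. By Theorem \ref{thm:BC}, the term has density at most $e^{2\epsilon d}(2\pi(1-\epsilon))^{-d/2}$. Since $L$ is fixed and $\epsilon$ is arbitrary, Lemma \ref{lem:density} follows.

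\section{Proof of the Gaussian law of the null space}\label{app:kernel}

We first record some facts that are also used in Appendix \ref{app:iso}. A matrix $0\preceq A\preceq I$ is a convex combination of projections whose ranks are within one of $\tr A$. Apply Jensen's inequality to the absolute value and to a function of the form $x\mapsto(1-x/(c\tr A))_+$. For deterministic $A$, this gives
\begin{equation}\label{eq:quad}
\E|z^\dagger Az-\tr A|=o(m),\qquad\Pr(z^\dagger Az\le c\tr A)\le C_D(\tr A)^{-D}.
\end{equation}
Under (R4), the first bound improves to $C(1+\tr A)^{1-\varepsilon}$.

For $\eta>0$, put $A=(I+ZZ^\dagger/\eta)^{-1}$ and $\tau=\tr A$. Let $A_i$ be the same matrix with column $i$ of $Z$ removed. By interlacing, $\tau\le\tr A_i\le\tau+1$. Put $Q_i=z_i^\dagger A_iz_i$ and $\bar Q=N^{-1}\sum_iQ_i$. The Schur complement formula and Jensen's inequality give
\begin{equation}\label{eq:schur}
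b_i:=\big[(I+Z^\dagger Z/\eta)^{-1}\big]_{ii}=\frac\eta{\eta+Q_i},\qquad\tau+k=\sum_ib_i\ge\frac{N\eta}{\eta+\bar Q}.
\end{equation}
Each $b_i$ is nondecreasing in $\eta$. It is at least $\pi_i$, the $i$th diagonal entry of the projection onto $\ker Z$.

\emph{Step 1: Null vectors are spread out.} Let $K_0$ be large, and take $\eta=K^2/N$ for $K=K_0,2K_0,4K_0,\dots$ with $K\le N$. Since $\E[\bar Q/(\tau+1)]\le1$, we have $\bar Q\le\sqrt K(\tau+1)$ except with probability $K^{-1/2}$. In that case \eqref{eq:schur} gives
\[
(\tau+k)\big(K+\sqrt K(\tau+1)\big)\ge K^2,
\]
which forces $\tau\ge\sqrt K$. So the event $\Omega$ that $\tau\ge\sqrt K$ for all these $K$ has probability at least $1-CK_0^{-1/2}$.

As $N\pi_i\le K^2/Q_i$, \eqref{eq:quad} gives
\[
\Pr(N\pi_i>K^2,\Omega)\le\Pr(Q_i<1,\ \tr A_i\ge\sqrt K)\le CK^{-6}.
\]
Together with $N\pi_i\le N$, this bounds $\E[(N\pi_i)^2;\Omega]$ uniformly in $m$. Hence $N^{-1}\sum_i(N\pi_i)^2=O_P(1)$. A null vector with $\|v\|^2=N$ has $|v_i|^2\le N\pi_i$. Thus $N^{-1}\sum_i|v_i|^4=O_P(1)$ simultaneously for all such vectors.

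\emph{Step 2: An upper bound.} For $x\in\F^N$, let $\mathcal D(x)$ be the bounded Lipschitz distance from the empirical law of its coordinates to the standard Gaussian law on $\F$. Fix $\epsilon,C_1>0$. Call $v$ \emph{bad} if
\[
\|v\|^2=N,\qquad\sum_i|v_i|^4\le C_1N,\qquad\mathcal D(v)\ge\epsilon .
\]
We show that, with probability tending to one, no null vector is bad.

Let $\mathcal B$ be the set of points within $\delta\sqrt N$ of a bad vector, where $\delta<\min(\epsilon/2,1)$. Let $\mu$ be the standard Gaussian measure on $\F^N$. The function $\mathcal D$ is $N^{-1/2}$-Lipschitz and its $\mu$-mean tends to zero. Hence $\mu(\mathcal B)\le e^{-c_1N}$ for large $N$, with $c_1>0$ depending only on $\epsilon$. For a fixed $y>0$, define the random measure
\[
\nu(dx)=\exp\Big(-\frac{\beta\|Zx\|^2}{2ym}\Big)\mu(dx).
\]

Fix $\delta'>0$. If $\delta$ is small and $B$ is large, the fourth moment bound shows that every $x\in\mathcal B$ satisfies
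\[
E_x:=\sum_{i:\,1/B\le|x_i|\le B}|x_i|^2\in[(1-\delta')N,\,4N].
\]
Condition on the columns of $Z$ with the other indices. Apply Lemma \ref{lem:density} with $t_i=|x_i|/\sqrt{E_x}$ and $\sigma^2=ym/E_x$, absorbing the phase of $x_i$ into $\zeta_i$. The expectation below is $(2\pi\sigma^2)^{d/2}$ times an average of values of the density in that lemma, so
\[
\E\exp\Big(-\frac{\beta\|Zx\|^2}{2ym}\Big)\le\Big(\frac y{1-\delta'}\Big)^{d/2}e^{o(d)}.
\]
For $\delta'$ small in terms of $c_1$, it follows that $\E\nu(\mathcal B)\le y^{d/2}e^{-c_1N/2}$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:upper}
\nu(\mathcal B)\le y^{d/2}e^{-c_1N/4}.
\end{equation}
The constants $c_1$ and $\delta$ do not depend on $y$.

\emph{Step 3: A lower bound.} At $\eta=ym$, \eqref{eq:quad} and \eqref{eq:schur} give $\tau/m=y/(y+\tau/m)+o_P(1)$ for each $y>0$. This is the Marchenko--Pastur equation. So the empirical spectral law of $ZZ^\dagger/m$ converges in probability to the Marchenko--Pastur law of ratio one, which has no atom at zero and has logarithmic mean $-1$. The first moment of the empirical law is $O_P(1)$.

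Therefore, if $y$ is small enough, then with probability tending to one,
\[
\nu(\F^N)=\det\Big(I+\frac{ZZ^\dagger}{ym}\Big)^{-\beta/2}\ge(ey)^{d/2}e^{-c_1N/8},\qquad\tau+k\le\frac{\delta^2N}2 .
\]
After normalization, $\nu$ is a centered Gaussian law with mean square norm $\tau+k$. So the ball $\mathcal O=\{\|x\|\le\delta\sqrt N\}$ carries at least half of its mass. Suppose that $v$ is a bad null vector. Since $Zv=0$ and $\mathcal O$ is symmetric,
\[
\nu(\mathcal B)\ge\nu(v+\mathcal O)=e^{-\beta N/2}\int_{\mathcal O}\cosh(\beta\Re\,v^\dagger x)\,\nu(dx)\ge\tfrac12e^{-\beta k/2}y^{d/2}e^{-c_1N/8}.
\]
This contradicts \eqref{eq:upper} for large $N$.

By Step 1, and because $\epsilon$ and $C_1$ are arbitrary, $\mathcal D(Va)\to0$ in probability for every unit $a\in\F^k$. The Cram\'er--Wold device completes the proof.

\section{Proof of the hard-edge law}\label{app:edge}

Assume first that $z$ has a density. Fix $n$, and apply Lemma \ref{lem:kernel} to $Z=[X,Y]$, with $k=n+\alpha$. Given $Z$, choose $V$ uniformly among the admissible bases, so that its rows are exchangeable. The matrix $V_1$ of its first $n$ rows is distributed as a sample without replacement from all the rows. It therefore converges in law to a standard Gaussian matrix. The leading $n\times n$ block of the projection onto $\ker Z$ is
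\[
N^{-1}V_1V_1^\dagger=I-X^\dagger(ZZ^\dagger)^{-1}X=\big(I+X^\dagger(YY^\dagger)^{-1}X\big)^{-1}.
\]
Consequently,
\begin{equation}\label{eq:null}
m\big(X^\dagger(YY^\dagger)^{-1}X\big)^{-1}\ \text{ converges in law to }\ \mathcal W_n(n+\alpha).
\end{equation}

For a deterministic matrix $L\ne0$, the variable $\|Lz\|^2/\|L\|_F^2$ is a convex combination of squared moduli of one-dimensional marginals. These variables have mean one and are uniformly integrable by (R1). It follows that
\begin{equation}\label{eq:lln}
\Pr\big(\|Lz\|^2\ge\tfrac12\|L\|_F^2\big)\ge c,\qquad\E\big\|L(XX^\dagger/n-I)L^\dagger\big\|_F\le\delta_n\|L\|_F^2,
\end{equation}
where $\delta_n\to0$ does not depend on $m$ or $L$. For the second bound, truncate each summand at $\|Lz\|^2\le T\|L\|_F^2$. The truncated part contributes at most $T/\sqrt n$ to $\delta_n$, and the rest is uniformly small for large $T$.

Apply \eqref{eq:lln} conditionally on $Y$, with $L=Y^+:=Y^\dagger(YY^\dagger)^{-1}$. The first bound and \eqref{eq:null} for $n=1$ give
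\begin{equation}\label{eq:tight}
\|Y^+\|_F^2=O_P(m).
\end{equation}
By the second bound and Weyl's inequality, the numbers $1/(m\lambda_j)$, $j\le\ell$, are within $\delta_nO_P(1)$ of the $\ell$ largest eigenvalues of $X^\dagger(YY^\dagger)^{-1}X/(mn)$. By \eqref{eq:null}, the latter converge to the reciprocals of the $\ell$ smallest eigenvalues of $nW$, where $W\sim\mathcal W_n(n+\alpha)$. Letting $n\to\infty$ and using Theorem \ref{thm:gauss} proves the assertion.

For general $z$, use the vector $(z+e^{-m}g)/\sqrt{1+e^{-2m}}$. It has a density and inherits regularity or strong regularity. With probability tending to one, its noise-only matrix has smallest singular value at least $1/m$, and for fixed $n$ its data matrices are within $m^2e^{-m}$ of the original ones in norm. Thus Theorem \ref{thm:edge}, \eqref{eq:null} and \eqref{eq:tight} pass to $z$. The same argument allows us to assume a density when proving Theorem \ref{thm:wishart}.

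\section{Proof of the estimate for a fixed direction}\label{app:iso}

We use the notation of Appendix \ref{app:kernel}. Fix $\delta\in(0,1)$, and let $k$ be large and $m>k$. Constants may depend on $\delta$, but not on $k$, $m$, $u$ or $\eta$. Define the deterministic quantities $\bar\tau>0$ and $\bar b$ by
\[
(\bar\tau+k)(\bar\tau+\eta)=N\eta,\qquad\bar b=\frac\eta{\eta+\bar\tau}=\frac{\bar\tau+k}N .
\]
As $\eta$ runs over $(0,\infty)$, $\bar\tau$ increases from $0$ to $m$. Let $\eta_0$ correspond to $\bar\tau=\delta k$. We consider only $\eta\ge\eta_0$.

\emph{Step 1: An exact identity.} Put $\theta=Au/(u^\dagger Au)^{1/2}$. Define $\theta_i$ and $\theta_{ij}$ likewise, with the indicated columns removed. All these vectors have norm at most one. Put
\[
b_i'=\frac\eta{\eta+Q_i-|z_i^\dagger\theta_i|^2},\qquad H=\frac1N\sum_i\frac{b_ib_i'}{\bar b^2}|z_i^\dagger\theta_i|^2,\qquad a=\frac{N\bar b^2}\eta .
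\]
The Sherman--Morrison formula gives $z_i^\dagger Au=b_iz_i^\dagger A_iu$ and $u^\dagger Au=(b_i/b_i')u^\dagger A_iu$. Also $\eta\,\partial_\eta A=A-A^2=AZZ^\dagger A/\eta$. Hence
\[
\frac{\partial\ln(u^\dagger Au)}{\partial\ln\eta}=1-\|\theta\|^2=aH .
\]
Differentiating the definition of $\bar\tau$ gives $\partial\ln\bar\tau/\partial\ln\eta=a/(1+a)$. So the derivative of $\ln(u^\dagger Au/\bar\tau)$ with respect to $\ln\bar\tau$ is $(1+a)H-1=H-\|\theta\|^2$. Since $u^\dagger Au\to1$ as $\eta\to\infty$,
\begin{equation}\label{eq:ode}
\ln\frac{m\,u^\dagger A(\eta_0)u}{\delta k}=-\int_{\delta k}^m\big(H-\|\theta\|^2\big)\frac{d\bar\tau}{\bar\tau}.
\end{equation}

\emph{Step 2: The weights in $H$.} If $\tau\le\bar\tau/2$, then \eqref{eq:schur} forces $\bar Q\ge\bar\tau$. By (R4), $\E[|\bar Q-\tau|;\tau\le\bar\tau/2]\le C\bar\tau^{1-\varepsilon}$. Therefore
\begin{equation}\label{eq:lower}
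\Pr(\tau\le\bar\tau/2)\le C\bar\tau^{-\varepsilon}.
\end{equation}
Apply this at $\bar\tau=\delta k,2\delta k,4\delta k,\dots$ and use monotonicity. The event $\Omega$ that $\tau\ge\bar\tau/4$ for all $\eta\ge\eta_0$ then has probability at least $1-Ck^{-\varepsilon}$.

Let the columns of $U_\perp$ be an orthonormal basis of $u^\perp$. Then $A_i-\theta_i\theta_i^\dagger=U_\perp(U_\perp^\dagger A_i^{-1}U_\perp)^{-1}U_\perp^\dagger$. So $b_i'$ is the quantity $b_i$ for the matrix $U_\perp^\dagger Z$, and it is nondecreasing in $\eta$. The matrix $A_i-\theta_i\theta_i^\dagger$ is independent of $z_i$ and has trace at least $\tau-1$. By \eqref{eq:quad},
\[
\Pr(b_i'>C\bar b,\ \Omega)\le C_D\bar\tau^{-D}.
\]
Use this at the larger value of $\eta$ for which $\bar\tau$ is multiplied by $T\ge1$. There $\bar b$ is multiplied by at most $T$, so at the original $\eta$,
\[
\Pr(b_i'>CT\bar b,\ \Omega)\le C_D(T\bar\tau)^{-D}.
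\]
If $T\bar\tau\ge m$, this bound is trivial because $b_i'\le1$. Since $b_i\le b_i'$, all moments of $b_i/\bar b$ and $b_i'/\bar b$ are bounded on $\Omega$.

By (R4), $Q_i=\tau(1+O(\bar\tau^{-c}))$ on $\Omega$, outside an event of probability $C\bar\tau^{-c}$. With the moment bounds, this yields
\[
\E\big[|b_i-\eta/(\eta+\tau)|;\Omega\big]\le C\bar b\,\bar\tau^{-c}.
\]
Sum over $i$ and use \eqref{eq:schur}. The function $\tau\mapsto\tau+k-N\eta/(\eta+\tau)$ has slope at least one and vanishes at $\bar\tau$. Also $N\bar b\le(1+1/\delta)\bar\tau$. Thus $\E[|\tau-\bar\tau|;\Omega]\le C\bar\tau^{1-c}$.

As $\E|z_i^\dagger\theta_i|^2\le1$, both $b_i/\bar b$ and $b_i'/\bar b$ are therefore $1+O(\bar\tau^{-c})$ on $\Omega$, outside an event of probability $C\bar\tau^{-c}$. H\"older's inequality, the moment bounds and (R4) now give
\begin{equation}\label{eq:H}
\E\Big[\Big|H-\frac1N\sum_i|z_i^\dagger\theta_i|^2\Big|;\Omega\Big]\le C\bar\tau^{-c}.
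\end{equation}

\emph{Step 3: A law of large numbers.} The Sherman--Morrison formula also gives
\[
\sqrt{b_i/b_i'}\,\theta=\theta_i-\frac{A_iz_i\,z_i^\dagger\theta_i}{\eta+Q_i},\qquad1-\frac{b_i}{b_i'}=\frac{|z_i^\dagger\theta_i|^2}{\eta+Q_i}.
\]
Both $\|A_iz_i\|^2$ and $|z_i^\dagger\theta_i|^2$ are at most $Q_i$. Hence $\|\theta-\theta_i\|\le2|z_i^\dagger\theta_i|/\sqrt{Q_i}$. The same argument applies after a column has been removed, and removing columns only increases $\tr A$. By \eqref{eq:lower} and \eqref{eq:quad},
\begin{equation}\label{eq:stable}
\E\|\theta-\theta_i\|+\E\|\theta_i-\theta_{ij}\|\le C\bar\tau^{-c}.
\end{equation}

Let $\chi_i$ be $\min(|z_i^\dagger\theta_i|^2,T^2)$ minus its expectation over $z_i$. Define $\chi_{ij}$ in the same way, with $\theta_{ij}$ in place of $\theta_i$. For $i\ne j$, the variable $\chi_{ij}$ does not involve $z_j$, so $\E\chi_{ij}\chi_j=0$. Also $\E|\chi_i-\chi_{ij}|\le4T\E\|\theta_i-\theta_{ij}\|$. Therefore
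\[
\E\Big(\frac1N\sum_i\chi_i\Big)^2\le\frac{T^4}N+CT^3\bar\tau^{-c}.
\]
By (R4), the truncation costs at most $CT^{-\varepsilon}$ in expectation. The expectation of $|z_i^\dagger\theta_i|^2$ over $z_i$ is $\|\theta_i\|^2$. Take $T$ to be a small power of $\bar\tau$, and combine these bounds with \eqref{eq:H} and \eqref{eq:stable}. This gives
\[
\E\big[\big|H-\|\theta\|^2\big|;\Omega\big]\le C\bar\tau^{-c}.
\]

\emph{Step 4: Conclusion.} The right side of \eqref{eq:ode} now has mean absolute value at most $Ck^{-c}$ on $\Omega$. As $m\to\infty$, we have $m\eta_0\to\delta(1+\delta)k^2$. Hence $k\,u^\dagger(ZZ^\dagger+\eta_0I)^{-1}u$ tends to $1/(1+\delta)$ in probability, uniformly in $u$, as first $m$ and then $k$ tend to infinity.

By Theorems \ref{thm:gauss} and \ref{thm:edge}, the smallest eigenvalue of $ZZ^\dagger$ exceeds $c_0k^2/(2m)$ with limiting probability at least $1-2^{-k}$. On that event, replacing $\eta_0$ by zero multiplies the quadratic form by a factor in $[1,1+5\delta/c_0]$. Since $\delta$ is arbitrary, Lemma \ref{lem:iso} follows.

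\section{Proof of the Wishart limit}\label{app:wishart}

The case $r=0$ is \eqref{eq:null}. Let $r\ge1$, and assume that $z$ has a density. Complete $U$ to a unitary matrix $[U,U_\perp]$. Put $Z=[X,Y]$, $N=n+p$ and $k=n+r+\alpha$. The columns of $U_\perp^\dagger Z$ are regular in dimension $m-r$, and its null space has dimension $k$. Let $V$ be a uniformly chosen basis of this space with $V^\dagger V=NI_k$. Let $V_1$ consist of its first $n$ rows, and put
\[
\Gamma=N^{-1/2}U^\dagger ZV,\qquad\Xi=\begin{bmatrix}-V_1\\ \Gamma\end{bmatrix}.
\]
Since $N/m\to1$, we may redefine $R$ as $[N^{-1/2}X,\;U]$.

For $w=(w_1,w_2)\in\F^{n+r}$, the form $w^\dagger R^\dagger(YY^\dagger)^{-1}Rw$ is the minimum of $\|x\|^2$ subject to $Yx=Rw$. This constraint holds exactly when $(-w_1,\sqrt Nx)=Va$ for some $a$ with $\Xi a=w$. In that case $\|x\|^2=a^\dagger(I-V_1^\dagger V_1/N)a$. Minimizing over $a$ gives
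\begin{equation}\label{eq:Xi}
W_m=\Xi\,(I-V_1^\dagger V_1/N)^{-1}\,\Xi^\dagger .
\end{equation}
Permuting the columns of $Z$ together with the rows of $V$ preserves their joint law and leaves $\Gamma$ unchanged. By Lemma \ref{lem:kernel}, any fixed set of rows of $V$ is therefore asymptotically standard Gaussian and asymptotically independent of $\Gamma$. It remains to show that $\Gamma$ is asymptotically standard Gaussian.

Fix $k'>k$, append $k'-k$ fresh snapshots to form $Z'$, and define $V'$ and $\Gamma'$ correspondingly. Let the $k'\times k$ matrix $\Theta$ be a uniformly chosen orthonormal basis of the null space of the last $k'-k$ rows of $V'$. The first $N$ rows of $V'\Theta$, rescaled, are a uniformly chosen basis of $\ker(U_\perp^\dagger Z)$. So $\Gamma$ has the law of $\Gamma'\Theta$. By the preceding paragraph, $\Theta$ is asymptotically uniform on the Stiefel manifold and independent of $\Gamma'$.

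The Schur complement formula gives
\[
\Gamma'\Gamma'^\dagger=\big(U^\dagger(Z'Z'^\dagger)^{-1}U\big)^{-1},
\]
and $Z'$ has $m+k'-r$ columns. By Lemma \ref{lem:iso} and polarization, $\Gamma'\Gamma'^\dagger/k'\to I_r$ in probability as first $m$ and then $k'$ tend to infinity. For a uniform and independent $\Theta$, the matrix $\Gamma'\Theta$ has the law of $(\Gamma'\Gamma'^\dagger)^{1/2}$ times the first $r$ rows of $\Theta$. These rows, multiplied by $\sqrt{k'}$, become standard Gaussian as $k'\to\infty$. Hence $\Xi$ converges in law to a standard Gaussian matrix, and \eqref{eq:Xi} proves Theorem \ref{thm:wishart}.

\section{Proof of the universality of the c.d.f.}\label{app:cdf}

Consider arbitrary sequences of $n$, $M$ and $x$. By passing to a subsequence, we may assume that $n$ is fixed or tends to infinity. Write $M=UD$, where $U$ has $r$ orthonormal columns. We use the fact that weak convergence to an absolutely continuous law on a Euclidean space is uniform over measurable convex sets \cite{Rao}.

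If $n$ is fixed, then $X+M=RT$ with $T=[\sqrt mI_n,\;D^\dagger]^\dagger$. The event $\lambda_{\max}\le x$ is the event $W_m\succeq TT^\dagger/x$, which confines $W_m$ to a convex set. The assertion follows from Theorem \ref{thm:wishart}, applied to the given noise and to Gaussian noise.

Now let $n\to\infty$, and let $\Pi$ be the projection onto the range of $M^\dagger$. We have $\E[\|Y^+X\Pi\|_F^2\mid Y]\le r\|Y^+\|_F^2$, so $\|Y^+X\Pi\|^2=O_P(m)$ by \eqref{eq:tight}. The product of $X(I-\Pi)+M$ with its adjoint is $XX^\dagger-X\Pi X^\dagger+MM^\dagger$. Put
\[
\lambda_*=\big\|Y^+(nI+MM^\dagger)(Y^+)^\dagger\big\|\ge n/\lambda_1 .
\]
By Theorem \ref{thm:edge}, $nm/\lambda_*=O_P(1)$. Together with \eqref{eq:lln}, these facts give $\lambda_{\max}=\lambda_*(1+o_P(1))$.

Take a fixed number $n_0$ of fresh snapshots $X_0$. By \eqref{eq:lln} again,
\[
\lambda^{(n_0)}:=\Big\|Y^+\Big(\frac n{n_0}X_0X_0^\dagger+MM^\dagger\Big)(Y^+)^\dagger\Big\|=\lambda_*\big(1+\delta_{n_0}O_P(1)\big).
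\]
As in the first case, uniformly in $x$,
\[
\Pr(\lambda^{(n_0)}\le x)=\Pr(W\succeq S/x)+o(1),\qquad S=\operatorname{diag}\Big(\frac{nm}{n_0}I_{n_0},\;DD^\dagger\Big),
\]
where $W\sim\mathcal W_j(j+\alpha)$ and $j=n_0+r$. The right side is the same for both noise laws. To finish, let $n_0\to\infty$ and use
\begin{equation}\label{eq:anti}
\lim_{\epsilon\to0}\ \sup_{j,\ S\succeq0}\big[\Pr(W\succeq S)-\Pr(W\succeq(1+\epsilon)S)\big]=0 .
\end{equation}

To prove \eqref{eq:anti}, shift the variable in the complex Wishart density. This shows that $\Pr(W\succeq S)$ is proportional to
\[
e^{-\tr S}\int_{W'\succ0}\det(W'+S)^\alpha e^{-\tr W'}dW' .
\]
The integral is nondecreasing in $S$. Hence the difference in \eqref{eq:anti} is at most $\min\{\epsilon\tr S,\ \Pr(W\succeq S)\}$. It remains to show that $\Pr(W\succeq S)\to0$ as $\tr S\to\infty$, uniformly in $j$.

The eigenvector of the smallest eigenvalue $\lambda_1(W)$ is distributed as $g/\|g\|$, independently of that eigenvalue. Therefore
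\[
\Pr(W\succeq S)\le\Pr\big(\|g\|^2\lambda_1(W)\ge g^\dagger Sg\big).
\]
By Theorem \ref{thm:gauss}, the variables $\|g\|^2\lambda_1(W)$ are tight in $j$. The ratio $g^\dagger Sg/\tr S$ is a convex combination of standard exponential variables, so $\E(g^\dagger Sg/\tr S)^{-1/2}\le\sqrt\pi$ by Jensen's inequality. This proves \eqref{eq:anti} and Theorem \ref{thm:cdf}.

\end{document}
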